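# The Broadcast Channel with Mutual Secrecy Requirement When a Receiver Lies in Its Feedback

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the broadcast channel with mutual secrecy requirement (BC-MSR) and noiseless feedback, each receiver is treated as an eavesdropper, yet the transmitter believes whatever it feeds back. We ask which rates can be guaranteed to an honest receiver when the other one may lie. We consider two receivers, a finite-alphabet memoryless channel, and private symbol-by-symbol feedback links.

For *regular* channels, the answer is the secrecy capacity region under truthful feedback, with each rate truncated at the secrecy capacity of the corresponding wiretap channel with feedback from the legal receiver alone. Every channel with conditionally independent outputs is regular, and so is almost every channel with at least two inputs. The truncation can be strict, and the formula can fail without regularity. When secrecy is not required, the answer for every channel is the truthful feedback capacity region of an explicit quotient channel. These results are exact identities between operational regions, not single-letter formulas. Three examples illustrate them.

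## I. Introduction

Secure transmission over a noisy channel was first studied by Wyner [1] and by Csiszár and Körner [2]. Ahlswede and Cai [3] added a secure feedback link from the legal receiver and used it to generate a key. For broadcast channels, Dueck [4] showed that feedback can enlarge the capacity region, and Shayevitz and Wigger [5] developed his idea into a general scheme. Dai, Yu and Ma [6] joined these lines of work. They took the BC-MSR [7], in which each receiver's message must be hidden from the other receiver, and gave the transmitter both channel outputs.

In this model the adversary is also a source of feedback. The hybrid scheme of [6] uses one receiver's feedback to form the information that the other needs for decoding. A false report may therefore destroy the other message or expose it. Even when the two reports are visibly inconsistent, the transmitter may be unable to tell which is false. *What remains of the capacity region if one receiver, whose identity is unknown, may lie?*

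The closest earlier work is by Czap, Prabhakaran, Fragouli and Diggavi [8]. They studied independent packet erasure channels with public acknowledgments. They proved that false acknowledgments cost no rate when the dishonest user's own message is uniform and unknown to it. Their scheme is specific to erasures, and their feedback model differs from the private output feedback of [6]. We know of no answer for general broadcast channels.

For i.i.d. sources, Narayanan, Prabhakaran, Sangwan and Watanabe [9] showed that iterated minimal sufficient statistics can be recovered from two reporters, unless a liar is identified. Anilkumar, Sangwan, Narayanan and Prabhakaran [10] showed, by comparing two indistinguishable attacks, that nothing more can be recovered. We use both ideas. The new difficulties are that our inputs come from a code which the liar can partly decode and steer, and that the rate and secrecy of this code must be preserved.

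We call the channel whose outputs are these iterated statistics the *core*, and we prove the following for finite alphabets and private feedback links.

- For every channel, only two kinds of misbehavior affect the secrecy capacity region: withholding feedback, and lying without changing the core output (Theorem 1).
- For regular channels, only withholding matters. The region is the truthful one, truncated at the two wiretap capacities of the model in [3] (Theorem 2).
- Without secrecy, the region of every channel is the truthful feedback capacity region of its core (Theorem 3).

The proofs convert arbitrary codes, so they apply even though the truthful regions have no known single-letter description. One ingredient scores each report against the other by a proper scoring rule, as in peer prediction [11]. Another assigns blame for the failure of a random experiment, a task studied in a different form in [12].

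Section II collects the background and defines the core. Section III states the model and the results, and Section IV proves the three theorems above. Section V gives examples, and Section VI concludes. The Appendix treats strong secrecy.

## II. Preliminaries

### A. Notations and Basic Lemmas

Logarithms are binary, $h$ is the binary entropy function, and $[a]^+=\max\{a,0\}$. The channel $P(y_1,y_2|x)$ is memoryless with finite alphabets. Output letters that never occur are deleted.

**Lemma 1 (Maximal Azuma–Hoeffding inequality [13]).** If $S_1,\dots,S_N$ are the partial sums of martingale differences bounded by $K$ in absolute value, then
$$\Pr\{\max_t|S_t|\ge T\}\le 2e^{-T^2/(2NK^2)}.$$

**Lemma 2 (Leftover hash lemma [14]).** Suppose that $\Pr\{P_{M|V}(M|V)>2^{-b}\}\le\delta$. Let $F$ be drawn, independently of $(M,V)$, from a two-universal family of maps into $\{0,1\}^r$. Then $(F(M),F,V)$ is within total variation distance $\delta+2^{(r-b)/2}$ of $(U,F,V)$, where $U$ is uniform and independent of $(F,V)$.

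### B. The Wiretap Channel with Noiseless Feedback

Let $C_1$ be the secrecy capacity when Receiver 1 is the legal receiver, Receiver 2 is the wiretapper, and only $Y_1$ is fed back. Define $C_2$ symmetrically, and put
$$\mathcal B=[0,C_1]\times[0,C_2].$$
By [3, Theorem 1], every Markov chain $U\to X\to(Y_1,Y_2)$ satisfies
$$C_1\ge\min\big\{I(U;Y_1),\ [I(U;Y_1)-I(U;Y_2)]^++H(Y_1|U,Y_2)\big\}.\tag{2.1}$$
We need (2.1) only in an example.

### C. The Core of a Broadcast Channel

We apply the refinement of [9], [10] with $X$ uniform. Let $f_1^0$ and $f_2^0$ be constant maps on $\mathcal Y_1$ and $\mathcal Y_2$. For $k\ge0$, let $\pi_1^k(y_1)$ be the conditional law of $(X,f_2^k(Y_2))$ given $Y_1=y_1$. Let $f_1^{k+1}$ merge two letters exactly when they have the same value of $\pi_1^k$. Define $\pi_2^k$ and $f_2^{k+1}$ symmetrically.

By induction, each partition refines the preceding one. Hence there is an $m\ge1$ after which neither partition changes. Put $f_j=f_j^m$ and $A_j=f_j(Y_j)$. The classes of $f_j$ are called *cells*, and the channel $\bar P(a_1,a_2|x)$ is the *core* of $P$.

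Since the refinement has stopped, $Y_1\to A_1\to(X,A_2)$ and $Y_2\to A_2\to(X,A_1)$ are Markov chains. Thus
$$P(y_1,a_2|x)=\bar P(a_1,a_2|x)\rho_1(y_1|a_1),\qquad P(a_1,y_2|x)=\bar P(a_1,a_2|x)\rho_2(y_2|a_2).\tag{2.2}$$
Here $a_j=f_j(y_j)$, and the law $\rho_j(\cdot|a_j)$ is positive on the cell $a_j$.

We call $P$ *regular* if $Y_1$ and $Y_2$ are conditionally independent given $(X,A_1,A_2)$. By (2.2), this means
$$P(y_1,y_2|x)=\bar P(a_1,a_2|x)\rho_1(y_1|a_1)\rho_2(y_2|a_2).\tag{2.3}$$

**Remark 1.** Each of the following conditions implies regularity.

1. The outputs are independent given $X$. Further conditioning on a product of cells preserves their independence.
2. For some $j$, no two of the vectors $(P(y_j|x))_{x\in\mathcal X}$, $y_j\in\mathcal Y_j$, are proportional. Then $f_j^1$ is injective, so $A_j$ determines $Y_j$.

For fixed alphabets with $|\mathcal X|\ge2$, the second condition holds for Lebesgue-almost every channel.

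## III. Problem Formulation and Main Results

The messages $W_1,W_2$ are independent uniform strings of $k_1,k_2$ bits. After channel use $t$, Receiver $j$ sends a *report* $\hat Y_{j,t}\in\mathcal Y_j$, which only the transmitter sees. The input is
$$X_t=e_t(W_1,W_2,\Theta,\hat Y_1^{t-1},\hat Y_2^{t-1}),\qquad 1\le t\le N,\tag{3.1}$$
where $\Theta$ is finite-valued private randomness. Receiver $j$ decodes with a map $\psi_j(Y_j^N)$.

An honest receiver reports its output. A *strategy* of Receiver 2 is any rule $\hat Y_{2,t}=\sigma_t(W_2,Y_2^t)$. In particular, the liar may know its own message in advance. When Receiver 2 uses $\sigma$ and Receiver 1 is honest, the *cost* to Receiver 1 is
$$\kappa_1(\sigma)=\Pr\{\psi_1(Y_1^N)\ne W_1\}+\frac1N I(W_1;Y_2^N|W_2).\tag{3.2}$$
Define $\kappa_2$ symmetrically. Randomized strategies are covered as well: once the liar's coins are added to the conditioning, their costs are averages of (3.2).

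A nonnegative pair $(R_1,R_2)$ is *achievable against a class of strategies* if, for every $\epsilon>0$ and all large $N$, some code has $k_j\ge N(R_j-\epsilon)$ and cost at most $\epsilon$ under every strategy of either receiver in the class. Messages can always be shortened by moving surplus bits into $\Theta$.

A strategy is *cell-preserving* if it always has $f_j(\hat Y_{j,t})=f_j(Y_{j,t})$. We consider three regions:

- $\mathcal C_s^d$ is achievable against all strategies.
- $\mathcal C_s^c$ is achievable against cell-preserving strategies.
- $\mathcal C_s^f$ is achievable under truthful reporting.

Clearly $\mathcal C_s^d\subseteq\mathcal C_s^c\subseteq\mathcal C_s^f$. The last is the usual secrecy capacity region of the model in [6], since conditioning on $W_2$ in (3.2) is then immaterial by Fano's inequality. Deleting the information term from the costs gives the regions $\mathcal C^d$ and $\mathcal C^f$ without secrecy.

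We first reduce the set of attacks that must be considered.

**Theorem 1.** For every channel, $\mathcal C_s^d=\mathcal C_s^c\cap\mathcal B$.

*Proof.* For the converse, let Receiver 2 report a fixed letter. Regarding $W_2$ as private randomness, we obtain a wiretap code that uses only the feedback of Receiver 1. Hence $R_1\le C_1$, and likewise $R_2\le C_2$. Achievability is proved in Section IV-C. ∎

Our main result removes the remaining lies when the channel is regular.

**Theorem 2.** For every regular channel,
$$\mathcal C_s^d=\mathcal C_s^f\cap\big([0,C_1]\times[0,C_2]\big).$$

*Proof.* See Section IV-D. ∎

Without secrecy, no assumption on the channel is needed.

**Theorem 3.** For every channel $P$ with core $\bar P$, we have $\mathcal C^d(P)=\mathcal C^f(\bar P)$.

*Proof.* See Section IV-E. ∎

Finally, the normalization of the leakage does not matter.

**Theorem 4.** For every channel, $\mathcal C_s^d$ is unchanged if the factor $1/N$ is removed from the costs.

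*Proof.* See the Appendix. ∎

**Remark 2.** The attacks in the converses of Theorems 2 and 3 do not use the liar's message. Both theorems therefore also hold when the liar does not know it in advance.

## IV. Proofs of Theorems 1–3

### A. Expelling a Receiver

Both of our constructions repeat a given code until there is evidence against one receiver.

Fix $(R_1,R_2)\in\mathcal B$ and $\epsilon\in(0,1)$, and put $k_j=\lfloor n[R_j-\epsilon]^+\rfloor$. Take $n\ge1/\epsilon$ so large that each Receiver $j$ has a *single-user code* of length $n$ which carries $k_j$ bits, ignores the other receiver's reports, and has $\kappa_j\le\epsilon$.

A *monitored scheme* sends $W_j=(W_{j,1},\dots,W_{j,L})$ in $L$ blocks of length $n$. Each $W_{j,l}$ has $k_j$ bits, and each block uses fresh encoder randomness. The scheme starts with a two-message code, the *joint code*. After each joint block, the transmitter may expel one receiver, using only its records of the completed blocks. All later blocks then use the single-user code of the other receiver. Let $\Gamma_l$ indicate which of the three codes is used in block $l$, and let $\tau$ be the number of joint blocks.

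Fix a strategy of Receiver 2. Write $Y_j^{(l)}$ for the output in block $l$, and put
$$U_l=(W_2,Y_2^{(1)},\dots,Y_2^{(l-1)},\Gamma_1,\dots,\Gamma_l).$$
Given $U_l$, block $l$ is a fresh run of one code, with $W_{1,l}$ uniform, $W_{2,l}$ fixed, and a fixed causal reporting rule. Let $c_l=c_l(U_l)\in[0,1+R_1]$ be the cost (3.2) of this run. In a block that does not serve Receiver 1, its estimate is arbitrary.

**Lemma 3.** Fix a class of strategies. Suppose that for every $\epsilon$ there are such an $n$ and monitored schemes for which, as $L\to\infty$,
$$\Pr\{\text{Receiver 1 is expelled}\}\to0,\qquad \mathbb E\sum_{l\le\tau}c_l\le2\epsilon L+o(L),\tag{4.1}$$
uniformly over the strategies of Receiver 2 in the class. Suppose that the same holds with the receivers exchanged. Then $(R_1,R_2)$ is achievable against the class.

*Proof.* A block that serves only Receiver 1 costs at most $\epsilon$. Hence (4.1) gives $\mathbb E\sum_{l\le L}c_l\le4\epsilon L$ for large $L$.

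*Equivocation analysis.* Given $U_l$, the pair $(W_{1,l},Y_2^{(l)})$ is independent of the other components of $W_1$. The sequence $\Gamma^L$ takes at most $2L+1$ values. Adding it to the observation of Receiver 2 and applying the chain rule gives
$$I(W_1;Y_2^{nL}|W_2)\le H(\Gamma^L)+\sum_lI(W_{1,l};Y_2^{(l)}|U_l)\le\log(2L+1)+4\epsilon nL.$$

*Error correction.* By Markov's inequality, at most $2\sqrt\epsilon L$ of Receiver 1's block estimates are wrong, except with probability $2\sqrt\epsilon$. The transmitter can compute these estimates from the honest reports.

At the end, it sends each Receiver $j$ a fixed-length correction string. The string contains $\Gamma^L$, one bit per block marking the errors computed from that receiver's reports, and the correct values of up to $2\sqrt\epsilon L$ blocks. Its length is $O(\sqrt\epsilon)nL$.

An ordinary code for the marginal channel delivers this string with vanishing maximal error in $O(\sqrt\epsilon)nL$ uses. If that channel has capacity zero, then $R_j=0$ and nothing is sent. Each added use leaks at most $\log|\mathcal Y_2|$ bits to Receiver 2.

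The resulting code has rates $R_j-O(\sqrt\epsilon)$ and costs $O(\sqrt\epsilon)$, with constants depending only on the channel. Padding with idle uses gives all large lengths. ∎

### B. A Score That Points to the Liar

A false report can make both reports look wrong. The next lemma gives one statistic whose sign nevertheless identifies the liar.

**Lemma 4.** There are $\gamma>0$ and $s:\mathcal X\times\mathcal Y_1\times\mathcal Y_2\to[-1,1]$ such that, for $X$ uniform and all maps $g_j:\mathcal Y_j\to\mathcal Y_j$,
$$\begin{aligned}\mathbb E\,s(X,Y_1,g_2(Y_2))&\ge\gamma\,\mathbf 1\{f_2\circ g_2\ne f_2\},\\ \mathbb E\,s(X,g_1(Y_1),Y_2)&\le-\gamma\,\mathbf 1\{f_1\circ g_1\ne f_1\}.\end{aligned}\tag{4.2}$$

*Proof.* Let $\delta_z$ denote the point mass at $z$. For $0\le k<m$, define the quadratic loss
$$b_2^k(x,y_1,y_2)=\big\|\pi_2^k(y_2)-\delta_{(x,f_1^k(y_1))}\big\|_2^2\in[0,2],$$
and define $b_1^k$ symmetrically. Put $s_j^k=b_j^k-\mathbb E\,b_j^k(X,Y_1,Y_2)$.

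Fix $g_2$ and let $u_k=\mathbf 1\{f_2^k\circ g_2\ne f_2^k\}$, so that $u_0=0$. The vector $\pi_2^k(Y_2)$ is the conditional mean of $\delta_{(X,f_1^k(Y_1))}$ given $Y_2$. Therefore
$$\mathbb E\,s_2^k(X,Y_1,g_2(Y_2))=\mathbb E\big\|\pi_2^k(g_2(Y_2))-\pi_2^k(Y_2)\big\|_2^2.$$
This is positive when $u_{k+1}=1$ and zero otherwise. There are finitely many such quantities, over both receivers, all $k<m$ and all maps. Choose $\lambda>0$ so that every positive one is at least $2\lambda$.

The function $s_1^k$ depends on $y_2$ only through $f_2^k(y_2)$. Hence $\mathbb E\,s_1^k(X,Y_1,g_2(Y_2))\le2u_k$. For $s=\sum_{k<m}\lambda^k(s_2^k-s_1^k)$, the bounds telescope:
$$\mathbb E\,s(X,Y_1,g_2(Y_2))\ge2\sum_{k<m}\big(\lambda^{k+1}u_{k+1}-\lambda^ku_k\big)=2\lambda^mu_m.$$
Exchanging the receivers changes the sign of $s$ and gives the second inequality. Rescaling $s$ completes the proof. ∎

### C. Proof of Theorem 1

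Let $(R_1,R_2)\in\mathcal C_s^c\cap\mathcal B$. For large $n$, take a code with $k_1,k_2$ as above and costs at most $\epsilon$ against cell-preserving strategies.

Let $\kappa^*(w_2)$ be the largest cost to Receiver 1, conditional on message $w_2$, over all cell-preserving reporting rules. A strategy may choose its rule according to $w_2$. Hence the average of $\kappa^*(w_2)$ is at most $\epsilon$.

*Encoding procedure.* Put $\eta=L^{-1/6}$ and $T=L^{2/3}$. The joint code runs the given code with one change. Independently at each use, with probability $\eta$, the input is replaced by a uniform letter. Such a use is a *probe*, and it is not announced. The encoder (3.1) is defined for all report sequences, so it can continue after a probe.

The transmitter keeps the sum $S$ of $s(X_t,\hat Y_{1,t},\hat Y_{2,t})$ over all probes. At the end of a joint block, it expels Receiver 2 if $S\ge T$ and Receiver 1 if $S\le-T$.

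*Analysis of the test.* Let Receiver 2 use any strategy. At time $t$ it applies the map $g_t=\sigma_t(W_2,Y_2^{t-1},\cdot)$ to its output. Call a time in a joint block *bad* if $f_2\circ g_t\ne f_2$.

The map $g_t$ is fixed before the probe coin and the probe letter are drawn. By (4.2), the increment of $S$, conditional on the messages and the entire past, has mean at least $\eta\gamma\mathbf 1\{t\text{ is bad}\}$.

In particular, $S$ is a submartingale. Lemma 1, applied to its martingale part, shows that Receiver 1 is expelled with probability at most $2e^{-T^2/(8nL)}\to0$. The final value of $S$ is at most $T+n$, so
$$\mathbb E[\text{number of bad times}]\le\frac{T+n}{\eta\gamma}=O(L^{5/6}).\tag{4.3}$$

*Analysis of the cost.* Condition on $U_l$, with block $l$ joint. Let $p_l$ be the conditional probability that this block contains a probe or a bad time.

Compare the block with an ideal run that has no probes and in which Receiver 2 uses the identity in place of each bad map. The ideal reporting rule is cell-preserving, so the ideal run costs at most $\kappa^*(W_{2,l})$. The two runs can be coupled to agree until the first probe or bad time. Their laws of $(W_{1,l},Y_1^{(l)},Y_2^{(l)})$ are therefore within total variation distance $p_l$.

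The cost is a continuous function of this law, on a simplex that does not depend on $L$. By uniform continuity and boundedness, there is a constant $K$, independent of $L$ and of the strategy, such that
$$c_l\le\kappa^*(W_{2,l})+\epsilon+Kp_l.$$
Since $\kappa^*\ge0$, its sum may be extended to all $L$ blocks. With (4.3) we obtain
$$\mathbb E\sum_{l\le\tau}c_l\le2\epsilon L+K\Big(\eta nL+\frac{T+n}{\eta\gamma}\Big)=2\epsilon L+o(L).$$
This proves (4.1). The case of a lying Receiver 1 is symmetric, and Lemma 3 completes the proof. ∎

### D. Proof of Theorem 2

By Theorem 1, it suffices to prove $\mathcal C_s^f\cap\mathcal B\subseteq\mathcal C_s^c$. This needs an argument, because a code may use the position of an output inside its cell, for instance as a key, and the liar controls the reported position.

Let $(R_1,R_2)\in\mathcal C_s^f\cap\mathcal B$. As the joint code, take a code of length $n$ whose two truthful costs are at most $\epsilon$. The transmitter's record of a block is
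$$z=(w_1,w_2,\theta,\hat y_1^n,\hat y_2^n).$$
Let $Q$ be its law under truthful reporting. On the support of $Q$, define
$$\phi_1(z)=\mathbf 1\{\psi_1(\hat y_1^n)\ne w_1\}+\frac1n\Big(k_1-H_Q(W_1|W_2=w_2,\hat Y_2^n=\hat y_2^n)\Big).$$
Define $\phi_2$ symmetrically, and put $\phi=\phi_1+\phi_2$. Then $\phi_j\ge0$ and $\mathbb E_Q\phi\le2\epsilon$. Write $Z_l$ for the record of block $l$.

*Step 1: the record controls the leakage.* Let Receiver 2 use a cell-preserving strategy, and condition on $U_l$ with block $l$ joint. Then $\hat y_2^n$ is a function of the true output $y_2^n$ and has the same cells. By (2.3),
$$\Pr\{w_1,\theta,y_1^n,y_2^n\,|\,U_l\}=Q(w_1,\theta,y_1^n,\hat y_2^n\,|\,w_2)\prod_{t=1}^n\frac{\rho_2(y_{2,t}|a_{2,t})}{\rho_2(\hat y_{2,t}|a_{2,t})}.$$
The product is positive and depends only on $y_2^n$. So every possible record lies in the support of $Q$. Moreover, the posterior law of $W_{1,l}$ given the true output is $Q(\cdot|w_2,\hat y_2^n)$. It follows that
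$$c_l=\mathbb E[\phi_1(Z_l)|U_l]\le\mathbb E[\phi(Z_l)|U_l].\tag{4.4}$$

*Step 2: dividing the responsibility.* Reveal a record in stages. First reveal $(w_1,w_2)$ and then $\theta$. Next, for $t=1,\dots,n$, reveal the cell pair $(a_{1,t},a_{2,t})$, then $\hat y_{1,t}$, and then $\hat y_{2,t}$. Under $Q$, the last three items have conditional laws $\bar P(\cdot|x_t)$, $\rho_1(\cdot|a_{1,t})$ and $\rho_2(\cdot|a_{2,t})$.

Consider the successive conditional expectations of $\phi$ under $Q$. For $j=1,2$, let $d_j(z)$ be the sum of their increments at the stages that reveal a report of Receiver $j$. Let $d_0(z)$ be the sum of the increments at the stages that reveal $\theta$ or a cell pair. Then
$$\phi(z)=v(w_1,w_2)+d_0(z)+d_1(z)+d_2(z),\tag{4.5}$$
where $v(w_1,w_2)=\mathbb E_Q[\phi|w_1,w_2]\ge0$. All the $|d_j|$ are bounded by a constant $K$ that does not depend on $L$.

Suppose that one receiver uses a cell-preserving strategy and Receiver $j$ is honest. Condition on all messages, all earlier blocks and all earlier stages of the current block. Then $\theta$ and each cell pair still have the conditional laws that they have under $Q$.

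The same is true of each honest report. Indeed, by (2.3), given the current input and cells, $Y_{j,t}$ has law $\rho_j$ independently of the past and of the other receiver's current output. It is therefore also independent of that receiver's current report. Hence $d_0(Z_l)$ and $d_j(Z_l)$ have mean zero conditional on the messages and the earlier blocks.

*Step 3: the monitor.* The transmitter keeps the two running sums $\sum_ld_1(Z_l)$ and $\sum_ld_2(Z_l)$. As soon as one reaches $T=L^{2/3}$, it expels the corresponding receiver. Ties are broken arbitrarily.

Suppose that Receiver 1 is honest. Its sum is a martingale, so by Lemma 1 it is expelled with probability at most $2e^{-T^2/(2LK^2)}\to0$.

The event $\{l\le\tau\}$ is determined before block $l$. Thus the sums of $d_0$ and $d_1$ up to $\tau$ have mean zero. The sum of $d_2$ up to $\tau$ is at most $T+K$. By (4.4) and (4.5),
$$\mathbb E\sum_{l\le\tau}c_l\le\mathbb E\sum_{l\le L}v(W_{1,l},W_{2,l})+T+K\le2\epsilon L+o(L).$$
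The same argument applies when Receiver 2 is honest. Lemma 3 gives $(R_1,R_2)\in\mathcal C_s^c$. ∎

### E. Proof of Theorem 3

*Achievability.* Run a code for $\bar P$ on the cells of the outputs and reports. Cell-preserving strategies do not affect it. By Fano's inequality, every pair in $\mathcal C^f(\bar P)$ satisfies $R_j\le\max_{P_X}I(X;Y_j)$. Ordinary channel codes can therefore serve as the single-user codes. Sections IV-A and IV-C now apply with all leakage terms deleted.

*Converse.* Take a code for $P$ whose honest receiver errs with probability at most $\epsilon$ under all strategies. Let $P^*$ be the channel defined by the right-hand side of (2.3).

Suppose that Receiver 2 reports a fresh sample from $\rho_2(\cdot|A_{2,t})$ at each time. By (2.2), the messages, inputs and reports then have the same joint law as in a truthful run over $P^*$. The same is true if Receiver 1 resamples instead. Each decoder is guaranteed to work in one of these two situations. Hence, in a truthful run over $P^*$, the two error probabilities sum to at most $2\epsilon$.

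For each $j$ and $t$, independently draw a map $r_{j,t}$ that assigns to every cell $a$ a letter with law $\rho_j(\cdot|a)$. Applying these maps to the outputs of $\bar P$ simulates $P^*$. Some fixed choice of the maps keeps the sum of the error probabilities at most $2\epsilon$. Building this choice into the encoder and decoders gives a truthful feedback code for $\bar P$ with the same rates. ∎

## V. Examples

We use two elementary bounds. For a sequence of truthful codes with vanishing costs, Fano's inequality gives $k_1\le I(W_1;Y_1^N)+o(N)$. Together with secrecy, it also gives $k_1\le H(Y_1^N|Y_2^N)+o(N)$. Every pair in $\mathcal C_s^f$ therefore satisfies
$$R_1\le\max_{P_X}I(X;Y_1),\qquad R_1\le\max_{P_X}H(Y_1|Y_2),\tag{5.1}$$
and symmetrically for $R_2$.

### A. Dueck-type Example

As in [6], let $X=(X_0,X_1,X_2)$ consist of three bits, and let
$$Y_j=(X_0\oplus Z_0,\ X_j\oplus Z_j),\qquad j=1,2.$$
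The binary noises have any joint law and are independent of the input.

In (2.1), take $X$ uniform and $U=(X_0,X_1)$. Then
$$I(U;Y_1)=2-H(Z_0,Z_1),\quad I(U;Y_2)=1-H(Z_0),\quad H(Y_1|U,Y_2)=H(Z_1|Z_0).$$
Comparison with (5.1) gives
$$C_j=\min\{1,\ 2-H(Z_0,Z_j)\},\qquad\mathcal C_s^f\subseteq\mathcal B.\tag{5.2}$$
(For its smaller noise parameters, the hybrid region displayed in [6, Section V-A] contains pairs with $R_1>1$, which (5.1) excludes. We do not use the inner bounds of [6].)

Suppose that the law of $(Z_0,Z_1)$ is not invariant under any nonzero translation. This holds in all the numerical cases of [6], where $(0,0)$ is the unique most likely value. The second condition of Remark 1 then applies. Theorem 2 and (5.2) give $\mathcal C_s^d=\mathcal C_s^f$, so lying costs nothing.

Now take $Z_0=0$ and $Z_1=Z_2\sim\mathrm{Bern}(p)$ with $p\le1/2$. Dueck's scheme sends the messages uncoded on $X_1,X_2$ and the previous noise bit on $X_0$. Each receiver's output is independent of the other message. Hence $\mathcal C_s^f=\mathcal B=[0,1]^2$.

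For $p<1/2$, the channel is regular. For $p=1/2$, the refinement stops at $A_1=A_2=X_0$, so Theorem 3 gives $R_1+R_2\le1$. Time sharing between the single-user codes attains this bound. Thus
$$\mathcal C_s^d=\begin{cases}[0,1]^2,&p<1/2,\\ \{(R_1,R_2)\ge0:R_1+R_2\le1\},&p=1/2.\end{cases}$$
The region is discontinuous in the channel, and regularity cannot be dropped from Theorem 2. At $p=1/2$, one trusted report would give the whole feedback gain, while two reports of which one may be false give none.

### B. Blackwell-type Example

The second example of [6] has $X\in\{0,1,2\}$ and
$$Y_1=\mathbf 1\{X\ge1\}\oplus Z_1,\qquad Y_2=\mathbf 1\{X=2\}\oplus Z_2,$$
with independent $\mathrm{Bern}(p)$ noises. It is regular by Remark 1.

The inputs $\{0,1\}$ give Receiver 1 a binary symmetric channel and reveal nothing to Receiver 2. The inputs $\{1,2\}$ do the reverse. With (5.1), this gives $C_1=C_2=1-h(p)$ and $\mathcal C_s^f\subseteq\mathcal B$. Therefore $\mathcal C_s^d=\mathcal C_s^f$ for every $p$. Whatever the truthful region of this channel is, all of it survives a lying receiver.

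### C. An Example with Strict Truncation

In contrast with the erasure model of [8], lying can cost secrecy rate even when the outputs are conditionally independent. The idea comes from multi-antenna wiretap channels, where delayed knowledge of the wiretapper's state increases the secure degrees of freedom [15], [16].

Let $q$ be odd, put $\ell=\log q$, and work modulo $q$. The input is $X=(X_0,X_1,X_2)\in\mathbb Z_q^3$. Let $K\in\mathbb Z_q$, $J\in\{1,2\}$ and $G\in\{\pm1\}$ be independent uniform noises, and set
$$Y_1=(X_0,X_J,J,K),\qquad Y_2=(X_0,X_1+GX_2,G).$$

*Truthful feedback.* After one idle use, send $X_{1,t}=M_t+K_{t-1}$ and $X_{2,t}=M'_t$ for $1\le t\le n$. Here $M_t,M'_t$ are message symbols for Receiver 1. Put $X_{0,t+1}=X_{1,t}+G_tX_{2,t}$. At the end, send $G^n$ on $X_0$ in $\lceil n/\ell\rceil$ further uses. All unspecified inputs are zero.

Receiver 1 recovers both message symbols at each time. Receiver 2 sees only the signs and the symbols $M_t+G_tM'_t+K_{t-1}$, which are jointly independent of the message. Hence
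$$\Big(\frac{2\ell^2}{\ell+1},\,0\Big)\in\mathcal C_s^f,\qquad\text{where }\frac{2\ell^2}{\ell+1}>2\ell-2.\tag{5.3}$$

*Feedback from Receiver 1 only.* Consider a sequence of wiretap codes of rate $R$, with message $W$ and vanishing cost. Now $G^N$ is independent of $(W,X^N)$. Put
$$F_t=(X_{0,t},X_{J_t,t}),\qquad D_t=(X_{0,t},X_{1,t}+G_tX_{2,t}),$$
$$a=H(F^N|J^N)\le2N\ell,\qquad b=H(F^N|W,K^N,J^N).$$
Fano's inequality gives $NR\le a-b+o(N)$.

The values of $D^N$ for two opposite sign sequences each determine $X_0^N$, and together they determine $X^N$. Also $H(X^N)\ge a$ and $H(X_0^N)\ge a-N\ell$. Submodularity of entropy gives
$$H(D^N|G^N)\ge\tfrac12\big(H(X_0^N)+H(X^N)\big)\ge a-\tfrac12N\ell.\tag{5.4}$$

Let $V_t=(W,K^N,J^{t-1},X^{t-1})$. The indices $J_t,\dots,J_N$ are independent of $(V_t,X_t)$. Therefore
$$b\ge\sum_tH(F_t|V_t,J_t)\ge\tfrac12\sum_tH(X_t|V_t)=\tfrac12H(X^N|W,K^N,J^N).$$
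Secrecy now yields
$$H(D^N|G^N)\le H(X^N|W)+o(N)\le N(\ell+1)+2b+o(N).\tag{5.5}$$
Combining (5.4), (5.5) and Fano's inequality, we get $2NR\le a+\tfrac32N\ell+N+o(N)$. Thus
$$C_1\le\tfrac74\ell+\tfrac12.$$
For odd $q>1024$, this is smaller than the rate in (5.3). Hence $\mathcal C_s^d\subsetneq\mathcal C_s^f$ for this regular channel.

## VI. Conclusion

On a regular two-receiver channel with private feedback, the only price of a lying receiver is that each rate must be attainable with that user's own feedback. Without secrecy, on every channel, the price is that the channel is replaced by its core. For non-regular channels with secrecy, Theorem 1 reduces the problem to cell-preserving lies, but we have not reduced it to a problem with truthful feedback. That case remains open, as does the case of more than two receivers.

## Appendix: Proof of Theorem 4

We adapt the weak-to-strong argument of [17] to an adaptive liar, and we reuse the hash seed as in [18].

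Let $(R_1,R_2)\in\mathcal C_s^d$. Fix a small $\epsilon$ and a code of length $n\ge1/\epsilon$, with $k_j=\lfloor n[R_j-\epsilon]^+\rfloor$ and costs at most $\epsilon$. We describe the protection of Receiver 1, assuming $R_1>0$. Receiver 2 is treated in the same way. Define $\kappa^*$ as in Section IV-C, but maximize over all reporting rules. Below, *negligible* means exponentially small in $L$, uniformly over strategies.

*One round.* Run the code $L$ times on independent uniform inner messages. Then send correction strings, as in Lemma 3, for up to $3\epsilon L$ wrong blocks per receiver. They take $\nu=O(\epsilon)nL$ uses and can be delivered with negligible error.

By Lemma 1, Receiver 2's inner messages satisfy $\sum_l\kappa^*(w_{2,l})\le2\epsilon L$, except with negligible probability. Condition on such values. Given the earlier blocks, Receiver 1 errs in block $l$ with probability at most $\kappa^*(w_{2,l})$. By Lemma 1 again, the corrections suffice except with negligible probability.

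Let $M=(M_1,\dots,M_L)$ be Receiver 1's inner messages, and put
$$\iota_l=k_1+\log P(M_l|Y_2^{(1)},\dots,Y_2^{(l)}).$$
Earlier blocks affect block $l$ only through the earlier outputs of Receiver 2. The posterior therefore factors:
$$P(M|Y_2^{nL})=2^{-Lk_1+\sum_l\iota_l}.$$
We have $0\le[\iota_l]^+\le k_1$. The negative part of an information density has mean at most one. Hence $[\iota_l]^+$ has mean at most $n\kappa^*(w_{2,l})+1$ given the earlier blocks. Lemma 1 gives $\sum_l\iota_l\le4\epsilon nL$, except with negligible probability.

Let $D$ be Receiver 2's output during the corrections. Except with probability $2^{-L}$, we have $P(D|Y_2^{nL})\ge2^{-L}|\mathcal Y_2|^{-\nu}$. So, except with negligible probability,
$$P(M|Y_2^{nL},D)\le\frac{P(M|Y_2^{nL})}{P(D|Y_2^{nL})}\le2^{-b}$$
for a fixed integer $b=Lk_1-O(\epsilon)nL$.

*Hashing.* Identify $M$ with an element of $\mathrm{GF}(2^{Lk_1})$. For a uniform nonzero seed $\alpha$, let $F_\alpha(M)$ be the first $b-L$ bits of $\alpha M$. These maps are linear and onto, and they form a two-universal family.

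To send a uniform message of $b-L$ bits, the transmitter draws $M$ uniformly from its preimage. Then $M$ is uniform and independent of $\alpha$. By Lemma 2, the message is within negligible total variation distance of being independent of $\alpha$ and the liar's observations.

*Reusing the seed.* Perform $L$ rounds with the same seed, and with an independent seed for Receiver 2. Then transmit both seeds in $O(nL)$ uses, a vanishing fraction of the total length.

Give the liar its own seed and inner messages in advance, and give it $\alpha$ after the last round. The final transmission then tells it nothing more. The one-round estimate holds conditionally on its observations in earlier rounds. As above, the posterior law of Receiver 1's inner messages factors across rounds, so the total variation distances add. Their sum is negligible.

The total message length is $O(L^2)$. Continuity of entropy therefore shows that the unnormalized leakage tends to zero. The error probability also tends to zero, and the rates are $R_j-O(\epsilon)$. Padding gives all large lengths, and $\epsilon$ was arbitrary. ∎
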